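# Recovering a Markov Reward Process from the Risk-Sensitive Values of One State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk-sensitive learning rule of Mihatsch and Neuneier weights positive and negative temporal differences by $1-\kappa$ and $1+\kappa$. It is model-free, and for a fixed policy it stores one number per state. We ask how much of the environment can be recovered from the number stored at *one* state as the risk parameter $\kappa$ runs through $(-1,1)$.

Suppose that every state has at least three transitions, not all into the same state. We prove that, for every discount factor and almost all probabilities and rewards, this single curve determines the number of states, the transition graph, all transition probabilities, and all rewards up to potential-based shaping. The result covers continuing and episodic processes, and uniqueness holds among all processes of the same type that are no larger. Neither branching condition can be dropped. Finitely many risk parameters suffice, and the error in the recovered model is at most proportional to the error in the values. In the control setting, the optimal risk-sensitive Q-functions generically determine the whole decision problem.

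**Keywords:** risk-sensitive reinforcement learning, temporal differences, expectiles, identifiability, reward shaping

## 1. Introduction

A value function is a very compressed description of an environment. Many different models share the same expected returns, and a model-free learner is not designed to tell them apart. A learner that cares about risk must retain more.

Mihatsch and Neuneier (2002) made temporal difference learning risk-sensitive by weighting pleasant and unpleasant surprises differently. Their values move from the best case through the mean to the worst case as a parameter $\kappa$ moves from $-1$ to $1$. In their Section 6 they recommend running the algorithm for a whole series of risk parameters, and they observe that the results indicate how risky the problem is. We ask exactly what such a series reveals.

We pose the question for an observer who knows only the discount factor and the value of the start state as a function of $\kappa$. We call this curve the *risk profile*. The observer sees no trajectories, no rewards and no other states, and is not told how many states there are.

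One might expect little from this curve. Each learner bootstraps on its own estimates, so the profile is not a summary of the return distribution. Indeed, we will exhibit an open set of two-state processes for which it does not even determine that distribution. But the situation changes completely once every state has three possible outcomes. Temporal differences must then change sign as $\kappa$ varies, each change alters the formula for the profile, and together these alterations reveal the entire process.

The proof combines this mechanism with three borrowed tools. These are the uniqueness theory of minimal linear realizations (Kalman, 1963; Hautus, 1969), the use of leading monomials to bound dimensions (as in Draisma, 2008), and the comparison of a generic object with an arbitrary one of unknown combinatorial type, familiar from rigidity theory (Gortler, Theran, & Thurston, 2019).

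Section 2 sets out the risk-sensitive equations, and Section 3 reviews what is known about reading information from values. Section 4 states the identification theorem and shows why its conditions are needed. Section 5 treats approximate values and optimal control. Section 6 lists open questions, and the appendix contains the proofs.

Our contributions are as follows.

1. We prove that the risk profile of one state determines a generic branching process up to shaping.
2. We show that this fails on open sets of processes if either branching condition is removed.
3. We prove a stable version that uses finitely many risk parameters.
4. We prove that the limits of risk-sensitive Q-learning determine a generic decision problem, including the actions that are never optimal.

## 2. Risk-sensitive values

A discount factor $\gamma\in(0,1)$ is fixed throughout. A Markov decision problem (MDP) has a finite state set $S$ and finite action sets $U(i)$. Each state-action pair $x$ has a set $E_x$ of $m_x\ge1$ *transitions*. A transition $e$ has a probability $p_e>0$, a reward $g_e$, and a successor $h(e)\in S\cup\{\dagger\}$. The symbol $\dagger$ marks the end of an episode and is not counted as a state. Several transitions may share a successor, so rewards may be random. We write $n$ for the number of pairs and $m=\sum_x m_x$ for the number of transitions.

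For $\kappa\in(-1,1)$ put $\mathcal X^\kappa(z)=z-\kappa|z|$. The optimal risk-sensitive Q-function is defined by

$$
0=\sum_{e\in E_x}p_e\,\mathcal X^\kappa(\delta_e),\qquad \delta_e=g_e+\gamma J_\kappa(h(e))-Q_\kappa(x), \tag{1}
$$

where $J_\kappa(i)=\max_u Q_\kappa(i,u)$ and $J_\kappa(\dagger)=0$.

A *chain* is an MDP with one action per state and a start state, labelled 1, from which all states are reachable. It describes the evaluation of a fixed policy. For chains we identify pairs with states, so that $Q_\kappa=J_\kappa$.

We use three basic facts.

1. **Existence and continuity.** Adding one half of the sum in (1) to $Q(x)$ defines a maximum norm contraction with modulus $1-(1-|\kappa|)(1-\gamma)/2$ (Mihatsch & Neuneier, 2002, Lemma 2). Our setting reduces to theirs by copying states and making $\dagger$ absorbing with zero reward. Hence (1) has a unique solution. It is continuous in $(\kappa,p,g)$, even where some probabilities vanish.

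2. **Shaping.** Let $\phi$ be a function on $S$, with $\phi(\dagger)=0$. *Shaping* adds $\phi(i)-\gamma\phi(h(e))$ to the reward of each transition $e$ out of state $i$ (Ng, Harada, & Russell, 1999). It adds $\phi$ to the values and leaves every $\delta_e$ unchanged. Shaping a chain with $\phi=-J_0$ gives its *centered rewards* $r_e$, which satisfy

$$
\sum_{e\in E_i}p_er_e=0\qquad\forall i\in S. \tag{2}
$$

3. **Regimes.** A *regime* consists of a policy $\pi$ and a sign $s_e\in\{-1,1\}$ for each transition. Let $\varepsilon_x$ be the $x$-th unit row vector. For $e\in E_x$ put $d_e=\varepsilon_x-\gamma\varepsilon_{(h(e),\pi(h(e)))}$, omitting the second term if $h(e)=\dagger$. If $\pi$ is greedy and $s_e\delta_e\ge0$ for all $e$, then $\delta_e=g_e-d_eQ_\kappa$ and (1) becomes

$$
L(\kappa)Q_\kappa=b-\kappa c,\qquad L(\kappa)=A-\kappa B, \tag{3}
$$

with rows

$$
(A_x,b_x)=\sum_{e\in E_x}p_e(d_e,g_e),\qquad (B_x,c_x)=\sum_{e\in E_x}s_ep_e(d_e,g_e). \tag{4}
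$$

For $|\kappa|<1$, the matrix $L(\kappa)$ is a positive diagonal matrix times $I-\gamma\tilde P$ with $\tilde P$ substochastic, so it is invertible. A regime is therefore valid on a relatively closed subset of $(-1,1)$ defined by finitely many rational inequalities.

Consequently $(-1,1)$ can be cut at finitely many *breakpoints* into *pieces*. Each piece carries a regime that is valid on it and at the adjacent breakpoints, and neighboring pieces carry different regimes. We fix such a subdivision for every MDP.

## 3. Known ways of reading values

For a single random reward, the solution of (1) is its expectile at level $(1-\kappa)/2$, and the curve of all expectiles determines the distribution (Newey & Powell, 1987). Dabney et al. (2020) used this fact to decode reward distributions from dopamine neurons with different asymmetries. This one-step result is the closest predecessor of our theorem.

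It does not carry over to several steps, where $J_\kappa$ is a nested risk measure (Ruszczyński, 2010). To learn expectiles of the return, Rowland et al. (2019) couple the learners through an imputed distribution. Tano, Dayan, and Pouget (2020) keep the learners independent but use a different code, indexed by reward magnitude, discount factor and time horizon.

A second line of work concerns the model itself. Grimm et al. (2020) study classes of models that values cannot distinguish, and Kastner, Erdogdu, and Farahmand (2023) refine these classes by return distributions. Richens et al. (2025) extract transition probabilities from policies that achieve many goals. Batra (2026) studies what the optimal actions for all reward functions reveal. Letcher et al. (2026) recover the transitions from Q-values for sufficiently many goals, and they exhibit MDPs for which varying the policy and the discount factor instead does not suffice.

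These recovery results rely on three kinds of information:

1. a known state space,
2. observations at many states, and
3. a family of known goals or reward functions.

Our main theorem uses none of them.

## 4. The risk profile determines the chain

The *risk profile* of a chain is the function

$$
f(\kappa)=J_\kappa(1),\qquad -1<\kappa<1 .
$$

Two chains are *equivalent* if one arises from the other by renaming states and transitions, keeping the start state, and shaping with $\phi(1)=0$. This means that they have the same graph, probabilities, centered rewards and mean return $f(0)$. Equivalent chains have the same profile, so equivalence is the most we can hope to establish.

An MDP is *continuing* if no transition leads to $\dagger$. A chain is *episodic* if its graph has no directed cycle. We refer to these as the two *types*. A chain is *branching* if

- **(B1)** every state has at least three transitions, and
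- **(B2)** no state has all its transitions leading into one and the same state.

Condition (B2) allows a state all of whose transitions end the episode.

Finally, an MDP is *generic* if its $m$ rewards and its $m-n$ free probabilities, omitting one for each pair, are algebraically independent over $\mathbb Q(\gamma)$. On any fixed graph, Lebesgue-almost every MDP is generic.

**Theorem 1** (*identification*). *Let $\mathcal M$ be a generic branching chain with $m$ transitions, either continuing or episodic. Let $\mathcal M'$ be any chain of the same type with at most $m$ transitions. If $\mathcal M$ and $\mathcal M'$ have the same risk profile, then they are equivalent.*

The competitor $\mathcal M'$ need not be generic or branching, and its number of states is not prescribed. Some restriction on its size is necessary, because states can be duplicated. Two generic branching chains of the same type can be compared whatever their sizes, by taking the larger one as $\mathcal M$.

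The theorem is not confined to transcendental data. On a fixed graph, the set of $(p,g)$ for which its conclusion fails is semialgebraic by the Tarski–Seidenberg theorem. Since this set is null, it lies in the zero set of a nonzero polynomial (Bochnak, Coste, & Roy, 1998). The conclusion therefore holds on an open dense set.

The return along a trajectory $e_0,e_1,\dots$ equals $f(0)+\sum_t\gamma^tr_{e_t}$. Under the conditions of Theorem 1, the profile thus determines the return distribution, and also the way in which uncertainty about the return is resolved over time. Our first example shows that this fails with two transitions per state.

*Example 1.* In state 1, with probability $p$ we receive $a_1>0$ and move to state 2. Otherwise the episode ends with reward 0. In state 2 the episode ends, with reward $a_2/\gamma>0$ with probability $q$ and reward 0 otherwise. Solving (1) gives

$$
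f=w_p\,(a_1+a_2w_q),\qquad w_p=\frac{(1-\kappa)p}{(1-\kappa)p+(1+\kappa)(1-p)} .
$$

Let $q>p$ and $\rho=q(1-p)/(p(1-q))>1$. Comparing odds gives $w_q(1-w_p)=\rho w_p(1-w_q)$, and hence

$$
f=w_q\big(a_1/\rho+(a_1+a_2-a_1/\rho)\,w_p\big).
$$

This is the profile of a chain of the same form with $p$ and $q$ exchanged.

For instance, $(p,q,a_1,a_2)=(\frac12,\frac34,3,1)$ and $(\frac34,\frac12,1,3)$ have the same value for every $\kappa$. The first return is $0,3,4$ with probabilities $\frac12,\frac18,\frac38$. The second is $0,1,4$ with probabilities $\frac14,\frac38,\frac38$. The chains with $q>p$ and their shapings fill an open set, so (B1) cannot be weakened to two transitions.

*Example 2.* Let all transitions of state 1 lead to state 2 and pay a random reward $X$. Let all transitions of state 2 end the episode and pay $Y/\gamma$. The profile is the sum of the expectile curves of $X$ and $Y$, so it is unchanged when they are exchanged. Hence (B2) cannot be dropped.

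Both signs of $\kappa$ are needed as well. In a one-step chain, outcomes above the mean have positive temporal differences for all $\kappa\ge0$. The risk-averse half of the profile sees only their total probability and their average reward.

We close this section with the idea of the proof. On one piece, $f$ is a rational function with at most $2n+1$ free coefficients. This is far too few, since a fully connected chain has $n(n-1)$ free probabilities. The same count shows why varying the discount factor of a risk-neutral learner cannot work.

Under (B1), however, there are at least $m-2n$ breakpoints. An extreme optimist is disappointed by all outcomes but one, and an extreme pessimist by only one, so the other transitions must change sign on the way.

The effect is easiest to see in an episodic chain, where $L$ is triangular and

$$
\det L(\kappa)=\prod_{i\in S}\Big(1-\kappa\sum_{e\in E_i}s_ep_e\Big).
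$$

Each state contributes one pole to the formula for $f$. When $e$ changes sign, exactly one pole moves, and its reciprocal moves by $2p_e$. In general all poles may move, but each breakpoint still alters only one row of (3). We use this to match the states of $\mathcal M$ and $\mathcal M'$, then their transitions, and finally their successors.

## 5. Identification from learned values

A learning algorithm supplies approximate values at finitely many risk parameters. To measure the resulting error in the model, suppose first that the graphs of $\mathcal M$ and $\mathcal M'$ are isomorphic with matching start states. Let $\Delta(\mathcal M,\mathcal M')$ be the maximum norm distance between $(p,r,f(0))$ and $(p',r',f'(0))$, minimized over such isomorphisms and truncated at 1. If there is no isomorphism, put $\Delta=1$. Here and below, a prime always refers to $\mathcal M'$.

**Theorem 2** (*stability*). *Let $\mathcal M$ be as in Theorem 1 and let $G\ge\max_e|g_e|$. Let $\mathcal C$ be the class of chains of the same type with at most $m$ transitions and rewards in $[-G,G]$. For every sequence $\kappa_1,\kappa_2,\dots$ dense in $(-1,1)$ there are finite constants $N$ and $C$ such that*

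$$
\Delta(\mathcal M,\mathcal M')\le C\max_{l\le N}|f(\kappa_l)-f'(\kappa_l)|\qquad\forall\mathcal M'\in\mathcal C. \tag{5}
$$

Risk-sensitive TD(0) converges to $J_\kappa$ with probability one if, at each state, the stepsizes have infinite sum and finite sum of squares (Mihatsch & Neuneier, 2002, Theorem 7). Suppose that $N$ such learners report only their estimates at the start state, and that these are accurate to within $\eta$. Every chain in $\mathcal C$ that fits the reports to within $\eta$ is then within distance $2C\eta$ of the truth. Once $2C\eta<1$, its graph is exactly right.

The constants depend on $\mathcal M$, $G$ and the sequence, and our proof does not bound them. They must be large if some state has very little influence on the start state.

For control, the optimal value of one state cannot identify the problem, because an action that is never optimal leaves no trace in it. The table learned by risk-sensitive Q-learning does identify it, even though the optimal policy changes with $\kappa$.

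**Theorem 3** (*optimal Q-functions*). *Let $\mathcal M$ be a generic continuing MDP with $m_x\ge3$ for all pairs $x$. Let $\mathcal M'$ be any continuing MDP with the same states and actions and at most $m$ transitions. If $Q'_\kappa=Q_\kappa$ for all $\kappa\in(-1,1)$, then the two MDPs have the same transitions, with the same successors, probabilities and rewards.*

## 6. Conclusion and future work

Varying the risk parameter yields much more than a measure of risk. For a generic branching chain, independent model-free learners together store the whole model, up to shaping, in their values for a single state. Two outcomes per state do not suffice for this, and three do.

Our results establish uniqueness and stability, but they do not provide an efficient decoder. We leave the following questions open.

1. How large are $N$ and $C$ for typical chains, and can the chain be computed in polynomial time?
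2. What is determined when rewards are sparse or depend only on the current state, so that they are not generic in our sense?
3. When can an unknown discount factor be recovered as well?
4. Which part of an MDP is determined by the optimal value of a single state?

## Appendix

### A.1. Preliminary lemmas

Let $\mathbb K$ be the algebraic closure of $\mathbb Q(\gamma,p)$ in $\mathbb C$. We call the rewards *free* if they are algebraically independent over $\mathbb K$, possibly after a shaping. Shaping does not affect the regimes.

A chain has free rewards whenever its centered rewards have transcendence degree $m-n$ over $\mathbb K$. To see this, shape $r$ with $n$ numbers that are algebraically independent over $\mathbb K(r)$. These numbers and $r$ are $\mathbb K$-linear functions of the $m$ new rewards, which must therefore be independent.

A regime is *mixed* if every $E_x$ contains both signs. Put $D(\kappa)=\det L(\kappa)$. For a mixed regime, the argument for invertibility in Section 2 also applies at $\kappa=\pm1$. For any other regime, a row of $L(1)$ or $L(-1)$ vanishes. Thus

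$$
\text{a regime is mixed}\iff D(1)D(-1)\ne0. \tag{6}
$$

**Lemma 1** (*sign changes*). *Suppose the rewards are free and all $m_x\ge2$.*

*(a) At rational $\kappa$, no $\delta_e$ vanishes and the greedy policy is unique. The regime of every piece is mixed. At a breakpoint, either only the policy changes, or only signs within a single $E_x$ change.*

*If all $m_x\ge3$, the following also hold.*

*(b) At most one sign changes at a breakpoint. Every $E_x$ has exactly one positive transition on the first piece and exactly one negative transition on the last. In particular, some sign in $E_x$ changes.*

*(c) Each $E_x$ can be listed as $e_{x,1},\dots,e_{x,m_x}$ so that, for every $l<m_x$, there is a piece on which $e_{x,l}$ is positive and all later transitions are negative. Hence, for any vectors $v_e$, the sum $\sum_{E_x}v_e$ and the sums $\sum_{E_x}s_ev_e$ of all pieces have the same rational span as $\{v_e:e\in E_x\}$.*

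**Proof:** After shaping, the $g_e$ are algebraically independent over $\mathbb K$. Fix $\kappa$ and a greedy policy $\pi$. Let $z_0$ count the pairs $(i,u)$ with $u\ne\pi(i)$ and $Q_\kappa(i,u)=J_\kappa(i)$. Let $z_x$ be the smaller of $m_x-1$ and the number of vanishing $\delta_e$ in $E_x$.

The entries of $Q_\kappa$ have transcendence degree at most $n-z_0$. By (1), the nonzero $\delta_e$ in $E_x$, if any, satisfy a linear equation with positive coefficients in $\mathbb K(\kappa)$. Over that field they have transcendence degree at most $m_x-1-z_x$. Since $g_e=\delta_e+d_eQ_\kappa$, comparing transcendence degrees gives

$$
z_0+\sum_xz_x\le\operatorname{trdeg}_{\mathbb K}\mathbb K(\kappa)\le1. \tag{7}
$$

For rational $\kappa$ the left side is zero, and (1) then forces both signs in every $E_x$. At a breakpoint both adjacent regimes are valid. A change of policy therefore requires a tie, and a change of $s_e$ requires $\delta_e=0$. Now (7) gives (a) and the first statement of (b).

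The last regime is mixed, so its solution extends to $\kappa=1$. There its equations read $\sum_{e\in E_x:\,s_e=-1}p_e\delta_e=0$. All terms are nonpositive by continuity, so they all vanish. The $m$ independent rewards are then $\mathbb K$-linear functions of $n$ values and of the $\delta_e$ of the positive transitions. Hence at most $n$ transitions are negative, which means exactly one in each $E_x$. The argument at $\kappa=-1$ is symmetric.

For (c), list the transitions in the order in which they first become positive. By (b) there are no ties, and at most one transition is never positive; it comes last. The sum of the $v_e$ over the positive transitions is $\frac12\sum_{E_x}(1+s_e)v_e$. These sums give the vectors of $e_{x,1},\dots,e_{x,m_x-1}$ successively, and the total sum gives the last. □

A *selector* $\tau$ chooses one transition $\tau(x)$ from each $E_x$. The rows $d_{\tau(x)}$ form a matrix $I-\gamma P_\tau$ with $P_\tau$ substochastic. Its determinant $w_\tau$ is positive.

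**Lemma 2** (*poles*). *Suppose the $m-n$ free probabilities are algebraically independent over $\mathbb Q(\gamma)$.*

*(a) For every mixed regime, $D$ has degree $n$.*

*(b) If the rewards are free and all $m_x\ge3$, then the roots of the polynomials $D$ of all pieces generate a field of transcendence degree $m-n$ over $\mathbb Q(\gamma)$. Its algebraic closure is therefore $\mathbb K$.*

*(c) For a chain and a mixed regime, put $\nu(\kappa)=\varepsilon_1L(\kappa)^{-1}$. Then the polynomials $H_i=D\nu_i$ form a basis of the complex polynomials of degree less than $n$.*

**Proof:** Multiply the rows of $L$ by $n$ further independent transcendentals. This changes $D$ and the $H_i$ only by nonzero constant factors. It replaces the $p_e$ by $m$ algebraically independent numbers $q_e$, which we treat as variables. Multilinearity in the rows gives

$$
D=\sum_\tau w_\tau\prod_x q_{\tau(x)}\big(1-\kappa s_{\tau(x)}\big). \tag{8}
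$$

Distinct selectors give distinct monomials in $q$, so the coefficient of $\kappa^n$ is nonzero. This proves (a).

For (b), write $D=\sum_{j=0}^nD_j(1-\kappa)^j(1+\kappa)^{n-j}$. Here $D_j$ collects the selectors with $j$ positive transitions. It is nonzero because the regime is mixed. The ratios $D_j/D_{j-1}$ lie in the field generated by the roots.

Give the variables $q_e$ real weights $\omega_e$ that are linearly independent over $\mathbb Q$ and increase along each list of Lemma 1(c). The *leading monomial* of a polynomial is its monomial of largest total weight. This notion extends multiplicatively to rational functions.

On a given piece, let $e_x^+$ and $e_x^-$ be the heaviest positive and the heaviest negative transition in $E_x$. The leading monomial of $D_j$ uses $e_x^+$ for the $j$ pairs with the largest differences $\omega_{e_x^+}-\omega_{e_x^-}$, and $e_x^-$ for the others. The leading monomials of the $n$ ratios are therefore the $n$ quotients $q_{e_x^+}/q_{e_x^-}$.

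By Lemma 1(c), we obtain in this way all the monomials $q_{e_{x,l}}/q_{e_{x,m_x}}$ with $l<m_x$. These $m-n$ monomials are multiplicatively independent. Distinct power products of the corresponding ratios thus have distinct leading monomials, so the ratios are algebraically independent. All roots lie in $\mathbb K$, which has transcendence degree $m-n$, and (b) follows.

For (c), note that $H_i$ is, up to sign, the minor of $L$ without row $i$ and column 1. It has degree less than $n$ and involves no $q_e$ with $e\in E_i$. It is nonzero at $\kappa=0$ because $i$ is reachable.

We first show that the $H_i$ have no common root. Otherwise, by Gauss's lemma, they have a common factor in $\mathbb Q(\gamma)[q,\kappa]$ of positive degree in $\kappa$. Since it divides every $H_i$, this factor involves no $q_e$ at all. It divides $D=\sum_iH_iL_{i1}$, and hence the coefficient of each monomial in $q$ in (8). Because the regime is mixed, it divides both $(1-\kappa)^n$ and $(1+\kappa)^n$, which is impossible.

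We finish with the test of Hautus (1969). Suppose $\nu y\equiv0$ for some $y\neq0$. Put $M=A^{-1}B$, which is invertible by (a). Expanding at $\kappa=0$ gives $\varepsilon_1M^jA^{-1}y=0$ for all $j\ge0$. The $M$-invariant space $\{v:\varepsilon_1M^jv=0\ \forall j\ge0\}$ is thus nonzero. It contains an eigenvector $v$ with $v_1=0$ and eigenvalue $\beta\ne0$. Then $L(1/\beta)v=0$, so columns $2,\dots,n$ of $L(1/\beta)$ are dependent. Every $H_i$ then vanishes at $1/\beta$, a contradiction. The $n$ polynomials $H_i$ are therefore linearly independent. □

When comparing two MDPs, we call the intervals cut out by the breakpoints of both of them *cells*.

**Lemma 3** (*matching*). *Let $\mathcal M$ and $\mathcal M'$ have the same pairs, the same total number of transitions, and free rewards, and let all $m_x\ge3$. Attach vectors $v_e$ and $v'_e$ to their transitions. Suppose that, for every $x$, the $v_e$ with $e\in E_x$ are linearly independent over $\mathbb Q$, and that on every cell*

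$$
\sum_{E_x}v_e=\sum_{E'_x}v'_e,\qquad \sum_{E_x}s_ev_e=\sum_{E'_x}s'_ev'_e. \tag{9}
$$

*Then $E_x$ and $E'_x$ can be identified so that $v'_e=v_e$, and $s'=s$ on every cell.*

**Proof:** By Lemma 1(c), the $v_e$ of $E_x$ lie in the rational span of the $v'_e$ of $E'_x$. Hence $m'_x\ge m_x$, with equality because the totals agree. Lemma 1(b) therefore applies to both MDPs.

Each $e\in E_x$ either changes sign somewhere, or is the only positive transition on the first piece, or is the only negative one on the last. In the first case, take the jump of the second equation in (9). In the other cases, add or subtract the two equations on the first or last cell. In every case $v_e=\pm v'_{e'}$ for some $e'\in E'_x$.

By independence, the map $e\mapsto e'$ is injective and hence bijective. The first equation in (9) then forces every sign to be $+$, and the second gives $s'=s$. □

### A.2. Proof of Theorem 1 (identification)

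Center the rewards of both chains. This subtracts the same constant from both profiles. Now $b=0$ and $b'=0$, so on each cell we have the identity of rational functions

$$
f=-\kappa\,\nu c=-\kappa\,\nu'c'. \tag{10}
$$

We write $1'$ for the start state of $\mathcal M'$, so that $\nu'=\varepsilon_{1'}L'^{-1}$.

The original rewards of $\mathcal M$ are $r_e+d_eJ_0$. Hence $r$ has transcendence degree $m-n$ over $\mathbb K$, and the relations (2) generate all $\mathbb K$-linear relations among the $r_e$. Since the regimes are mixed, the numbers $c_1,\dots,c_n$ of any piece are linearly independent over $\mathbb K$.

*Step 1: the competitor has the same size and generic probabilities.* Let $z$ be a root of $D$. Then $z\in\mathbb K$ and $z\ne0$, and some $H_i(z)$ is nonzero by Lemma 2(c). Thus $z\sum_iH_i(z)c_i\ne0$, and $D$ is the denominator of $f$ in lowest terms.

By (10), $D$ divides $D'$. In particular $n'\ge n$, and all roots of $D$ are algebraic over $\mathbb Q(\gamma,p')$. Lemma 2(b) now gives

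$$
m-n\le\operatorname{trdeg}_{\mathbb Q(\gamma)}\mathbb Q(\gamma,p')\le m'-n'\le m-n. \tag{11}
$$

Therefore $m'=m$ and $n'=n$. Moreover, the free probabilities of $\mathcal M'$ are algebraically independent, and the algebraic closure of $\mathbb Q(\gamma,p')$ is $\mathbb K$. Also, $D'$ is a constant multiple of $D$. By (6), the regimes of $\mathcal M'$ are mixed, so all $m'_i\ge2$.

*Step 2: the competitor has free rewards.* Lemma 2(c) now applies to both chains. On each cell, the entries of $\nu$ and those of $\nu'$ are two bases of the same space, both defined over $\mathbb K$. Hence there is an invertible matrix $\Sigma$ over $\mathbb K$ with

$$
\nu=\nu'\Sigma,\qquad c'=\Sigma c, \tag{12}
$$

where the second equation follows from the first and (10).

By Lemma 1(c), every $r_e$ is a $\mathbb K$-linear combination of the entries of the vectors $c$ of all pieces. By (12), it is then a combination of the $r'_e$. So $r'$ has transcendence degree $m-n$ over $\mathbb K$, and Lemma 1(a) applies to $\mathcal M'$.

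*Step 3: the states can be matched.* Consider two neighboring cells, and mark the objects of the second by a tilde. By Lemma 1(a), there is a state $i'$ with $\tilde c'_j=c'_j$ for all $j\ne i'$. The corresponding rows of $\Sigma$ and $\tilde\Sigma$ satisfy

$$
\Sigma_jc=\tilde\Sigma_j\tilde c\qquad\forall j\ne i'. \tag{13}
$$

If no sign of $\mathcal M$ changes, then $\tilde c=c$ and these rows coincide.

Otherwise a single transition $e\in E_i$ changes sign. Both regimes are mixed, so $E_i$ contains a positive and a negative transition besides $e$. The constant vector and the two sign vectors are therefore linearly independent on $E_i$. It follows that $c_1,\dots,c_n,\tilde c_i$ are linearly independent over $\mathbb K$. By (13), the rows $\Sigma_j$ and $\tilde\Sigma_j$ with $j\ne i'$ again coincide, and they vanish in column $i$.

For the remaining row, evaluate (12) at $\kappa=0$. The vectors $\nu(0)=\varepsilon_1A^{-1}$ and $\nu'(0)=\varepsilon_{1'}A'^{-1}$ do not depend on the regime, so $\nu'(0)(\tilde\Sigma-\Sigma)=0$. Since $i'$ is reachable, $\nu'_{i'}(0)>0$. Thus the rows with index $i'$ coincide too.

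Hence $\Sigma$ is the same on all cells. Every state of $\mathcal M$ has a sign change, so every column of $\Sigma$ has only one nonzero entry. As $\Sigma$ is invertible, we may rename the states of $\mathcal M'$ so that $\Sigma=\operatorname{diag}(\sigma_i)$. We do not yet know that $1'=1$.

*Step 4: the transitions can be matched.* Put $T=A'^{-1}\Sigma A$. Then $\varepsilon_{1'}T=\nu'(0)\Sigma A=\varepsilon_1$. On every cell,

$$
-\kappa\,\nu'(\Sigma B-B'T)=\nu'(\Sigma L-L'T)=\varepsilon_1-\varepsilon_{1'}T=0 .
$$

The entries of $\nu'$ are linearly independent, so $B'T=\Sigma B$. Together with $A'T=\Sigma A$, (2) and (12), this says that (9) holds for

$$
v_e=\sigma_ip_e(d_e,r_e)\quad(e\in E_i),\qquad v'_e=p'_e(d'_eT,r'_e)\quad(e\in E'_i).
$$

The $v_e$ of one state are linearly independent over $\mathbb K$. Indeed, the last coordinate forces the coefficients of any relation to be equal, and $A_i\ne0$ then forces them to vanish. Lemma 3 identifies the transitions of the two chains so that, for $e\in E_i$,

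$$
d'_eT=\lambda_ed_e,\qquad r'_e=\lambda_er_e,\qquad \lambda_e=\sigma_ip_e/p'_e\ne0. \tag{14}
$$

*Step 5: the successors agree.* Given a selector $\tau$, consider the deterministic walk in $\mathcal M$ that starts at 1 and follows $\tau$. Let $\mu_i$ be its discounted number of visits to $i$. These are the unique coefficients with $\varepsilon_1=\sum_i\mu_id_{\tau(i)}$. Define $\mu'_i$ in the same way in $\mathcal M'$. Multiplying its expansion by $T$ gives

$$
\mu_i=\lambda_{\tau(i)}\,\mu'_i. \tag{15}
$$

In particular, the two walks visit the same states.

By (B2), for any state $j$, every state has a transition whose successor in $\mathcal M$ is not $j$. If $1'\ne1$, a selector made of such transitions for $j=1'$ contradicts (15). Hence $1'=1$.

A *path* is a sequence of distinct states $i_0=1,i_1,\dots,i_l$ joined by transitions $e_0,\dots,e_{l-1}$. Suppose a path belongs to both chains, and let $e\in E_{i_l}$. There are two cases.

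- If $j=h'(e)$ is a state off the path, then $h(e)=j$. Otherwise we could extend $e_0,\dots,e_{l-1},e$ to a selector that never leads to $j$ in $\mathcal M$, although its walk in $\mathcal M'$ visits $j$.
- If $h'(e)$ is on the path or equals $\dagger$, then any selector containing these transitions visits only the path in $\mathcal M'$. Hence $h(e)$ is also on the path or equals $\dagger$.

By induction on the length, every path of $\mathcal M$ is a path of $\mathcal M'$. If both chains are episodic, the second case means $h(e)=h'(e)=\dagger$. Every state ends some path, so $h=h'$.

Now let both chains be continuing. In the second case, $h(e)=i_a$ and $h'(e)=i_{a'}$ for some $a,a'\le l$. Summing the geometric series over the cycles in (15) gives, for $0\le t<l$,

$$
\lambda_{e_t}=\frac{F_a(t)}{F_{a'}(t)},\qquad F_a(t)=\begin{cases}1,&t<a,\\ (1-\gamma^{\,l+1-a})^{-1},&t\ge a.\end{cases} \tag{16}
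$$

The sequence $1,\lambda_{e_0},\dots,\lambda_{e_{l-1}}$ is therefore constant if and only if $a=a'$. If it is not constant, it determines $a$: it rises only at $t=a$ if $a<l$, and it never rises if $a=l$.

Take a path that cannot be extended in $\mathcal M$. Then (16) applies to every transition of its last state. By (B2), two of these transitions have different values of $a$, so the sequence is constant. Every path extends to one of this kind, so $\lambda=1$ along every path. Applying (16) to an arbitrary path now gives $a=a'$. Thus $h=h'$ for continuing chains as well.

With $h=h'$ we have $\mu=\mu'$ for every selector. Every transition is used by some walk, so (15) gives $\lambda_e=1$ for all $e$. By (14), $r'_e=r_e$ and $p'_e=\sigma_ip_e$. Summing over $E_i$ gives $\sigma_i=1$. The two chains have the same graph, probabilities, centered rewards and mean return, so they are equivalent. □

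### A.3. Proof of Theorem 2 (stability)

On the graph of $\mathcal M$, let $\theta$ consist of the mean return and the numbers $p_e,r_e$, omitting one transition per state. The omitted numbers are smooth rational functions of $\theta$. For $\mathcal M$, the $2(m-n)+1$ coordinates of $\theta$ are algebraically independent over $\mathbb Q(\gamma)$.

By Lemma 1(a), there are only finitely many $\kappa$ at which a temporal difference of $\mathcal M$ vanishes, and none of them is rational. At any other $\kappa$, the regime stays valid under small changes of $\theta$. There $f$ is locally a rational function of $(\kappa,\theta)$ over $\mathbb Q(\gamma)$.

We first show that the gradients $\nabla_\theta f(\kappa)$, for rational $\kappa$, span the whole space. Let $\mathbb F$ be the algebraic closure of the field generated over $\mathbb Q(\gamma)$ by these values $f(\kappa)$. By rational interpolation, $\mathbb F$ contains the coefficients of each piece of $f$, written in lowest terms with monic denominator. By Step 1 above and Lemma 2(b), it contains $p$. By (10) and Lemma 2(c), it contains every vector $c$, and by Lemma 1(c) it contains $r$.

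Thus $\mathbb F$ contains all coordinates of $\theta$, so $2(m-n)+1$ of the values $f(\kappa)$ are algebraically independent. By the Jacobian criterion for algebraic independence, their Jacobian determinant is a nonzero rational function over $\mathbb Q(\gamma)$. It does not vanish at the generic point $\theta$, which proves the claim.

Suppose now that (5) fails for all constants. Then for every $N$ there is a chain $\mathcal M_N\in\mathcal C$ whose profile $f_N$ satisfies

$$
\max_{l\le N}|f_N(\kappa_l)-f(\kappa_l)|<\Delta(\mathcal M,\mathcal M_N)/N. \tag{17}
$$

There are only finitely many graphs in $\mathcal C$. Passing to a subsequence, we may assume that the graph is fixed and that the probabilities and rewards converge.

Delete from the limit all transitions of probability zero and all unreachable states. By continuity and the density of the $\kappa_l$, the resulting chain has profile $f$. By Theorem 1 it is equivalent to $\mathcal M$. It thus has $m$ transitions, and nothing was deleted.

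We can therefore identify the graphs so that $\theta_N\to\theta$ and $0<\Delta(\mathcal M,\mathcal M_N)=O(|\theta_N-\theta|)$. Along a further subsequence, $(\theta_N-\theta)/|\theta_N-\theta|$ tends to a unit vector $\xi$. By (17), $\xi\cdot\nabla_\theta f(\kappa_l)=0$ for every $\kappa_l$ outside the finite exceptional set. On each piece this derivative is rational in $\kappa$, so it vanishes identically. This contradicts the spanning property. □

### A.4. Proof of Theorem 3 (optimal Q-functions)

By Lemma 1(a), the two MDPs use the same policy on every cell. There we have the identity of rational functions

$$
Q_\kappa=L^{-1}(b-\kappa c)=L'^{-1}(b'-\kappa c'). \tag{18}
$$

The rewards of $\mathcal M$ are algebraically independent over $\mathbb K$ and its regimes are mixed. Hence the $2n$ entries of $b$ and $c$ are linearly independent over $\mathbb K$.

Let $z$ be a root of $D$, and choose a nonzero row vector $y$ over $\mathbb K$ with $yL(z)=0$. If (18) had no pole at $z$, then (3) would give $y(b-zc)=0$, contradicting independence. So $z$ is also a root of $D'$. The count (11), now with $n'=n$, shows that $m'=m$ and that both MDPs have the same field $\mathbb K$.

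Fix a pair $x$. On the $\mathbb K$-span of the rewards of both MDPs, choose a $\mathbb K$-linear functional $\psi$ that is 1 on $c_x$ and 0 on the other entries of $b$ and $c$. For rational $\kappa$, the matrices in (18) have entries in $\mathbb K$. Applying $\psi$ entrywise gives

$$
-\kappa L^{-1}\varepsilon_x^{\top}=L'^{-1}\big(\psi(b')-\kappa\,\psi(c')\big).
$$

This holds at infinitely many $\kappa$ and hence identically. Setting $\kappa=0$ gives $\psi(b')=0$. Thus every column of $\Sigma=L'L^{-1}$ is constant, and

$$
A'=\Sigma A,\qquad B'=\Sigma B,\qquad b'=\Sigma b,\qquad c'=\Sigma c. \tag{19}
$$

The matrix $\Sigma$ is invertible and has entries in $\mathbb K$. It is the same on all cells, because $b$ and $b'$ do not depend on the regime and the entries of $b$ are independent over $\mathbb K$.

By (19) and Lemma 1(c), the rewards $g$ lie in the $\mathbb K$-span of the rewards $g'$, which are therefore free. By (6) and $D'=D\det\Sigma$, the regimes of $\mathcal M'$ are mixed. So Lemma 1(a) applies to $\mathcal M'$.

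At a sign change in $E_x$, the vector $c$ changes in exactly the coordinate $x$, while $c'$ changes in at most one coordinate. Hence every column of $\Sigma$ has exactly one nonzero entry. All rows of $A$ and $A'$ sum to $1-\gamma$, so the rows of $\Sigma$ sum to 1, and $\Sigma$ is a permutation matrix. In every row of $A$ and $A'$, the diagonal entry is the only positive one. Therefore $\Sigma=I$.

Lemma 3, applied to the numbers $v_e=p_eg_e$ and $v'_e=p'_eg'_e$, identifies the transitions so that $p'_eg'_e=p_eg_e$ and $s'=s$.

For each $e\in E_x$, Lemma 1 expresses $2p_ed_e$, for the policy in force, in one of three ways. It is the jump of $B_x$ where $e$ changes sign, up to the direction of that change, or it is $A_x+B_x$ on the first piece, or it is $A_x-B_x$ on the last. The same expression gives $2p'_ed'_e$, so $p'_ed'_e=p_ed_e$.

Summing the entries of this equation gives $p'_e=p_e$. It follows that $g'_e=g_e$ and $d'_e=d_e$, and the latter means $h'(e)=h(e)$. □

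## References

Batra, N. (2026). From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Berlin: Springer.

Dabney, W., Kurth-Nelson, Z., Uchida, N., Starkweather, C. K., Hassabis, D., Munos, R., & Botvinick, M. (2020). A distributional code for value in dopamine-based reinforcement learning. *Nature, 577*, 671–675.

Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra, 212*, 349–363.

Gortler, S. J., Theran, L., & Thurston, D. P. (2019). Generic unlabeled global rigidity. *Forum of Mathematics, Sigma, 7*, e21.

Grimm, C., Barreto, A., Singh, S., & Silver, D. (2020). The value equivalence principle for model-based reinforcement learning. In *Advances in neural information processing systems* (Vol. 33).

Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae, 31*, 443–448.

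Kalman, R. E. (1963). Mathematical description of linear dynamical systems. *SIAM Journal on Control, 1*, 152–192.

Kastner, T., Erdogdu, M. A., & Farahmand, A.-m. (2023). Distributional model equivalence for risk-sensitive reinforcement learning. In *Advances in neural information processing systems* (Vol. 36).

Letcher, A., Fellows, M., Goldie, A. D., Richens, J., Foerster, J. N., & Richardson, O. (2026). Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173.

Mihatsch, O., & Neuneier, R. (2002). Risk-sensitive reinforcement learning. *Machine Learning, 49*, 267–290.

Newey, W. K., & Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica, 55*, 819–847.

Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of the 16th International Conference on Machine Learning* (pp. 278–287).

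Richens, J., Abel, D., Bellot, A., & Everitt, T. (2025). General agents contain world models. arXiv:2506.01622.

Rowland, M., Dadashi, R., Kumar, S., Munos, R., Bellemare, M. G., & Dabney, W. (2019). Statistics and samples in distributional reinforcement learning. In *Proceedings of the 36th International Conference on Machine Learning*.

Ruszczyński, A. (2010). Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming, 125*, 235–261.

Tano, P., Dayan, P., & Pouget, A. (2020). A local temporal difference code for distributional reinforcement learning. In *Advances in neural information processing systems* (Vol. 33).
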